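# How Much Does It Cost to Learn Locally?

Claude

*Autonomous unpublished manuscript*

## Abstract

Kasiviswanathan, Lee, Nissim, Raskhodnikova and Smith proved that locally private learning and statistical query (SQ) learning are equivalent up to polynomial factors. We determine the exponent of this equivalence.

Charge $1/\tau^2$ for a statistical query of tolerance $\tau$. An SQ algorithm of total cost $C$ is easily run by an $\epsilon$-local algorithm on $\tilde O(C/\epsilon^2)$ examples. We prove a nearly matching converse: for $\epsilon\le1$, every $\epsilon$-local algorithm on $n$ examples can be simulated at cost $\epsilon^2n^{1+o(1)}$, even against an adversarial oracle. Earlier simulations have cost cubic or quadratic in $n$. Thus SQ cost determines the local sample complexity of every learning problem up to a subpolynomial factor.

Our simulation is adaptive, and this is necessary. For noninteractive local algorithms and nonadaptive SQ algorithms, we show that the exponent is exactly 2.

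## 1 Introduction

In the local model of differential privacy, each individual randomizes her own record before anyone else sees it. The price of this protection is that the analyst needs more participants. A basic question is how many are needed for a given learning problem.

Kasiviswanathan et al. [KLNRS11, Theorem 5.14] answered this question up to polynomial factors. They showed that local algorithms and Kearns' SQ algorithms [K98] simulate one another. This identifies the feasible problems, but says much less about the amount of data they require. A local algorithm on $n$ examples, translated into statistical queries and back, returns as an algorithm on about $n^3$ examples. Later tools reduce this to about $n^2$.

There is a reason to expect such a loss. The noise in a local algorithm is random, so its effects tend to cancel. The errors of an SQ oracle may all push in one direction. To imitate $n$ responses one at a time, one estimates each of $n$ probabilities to within $1/\sqrt n$, and each estimate is worth $n$ examples. We show that almost all of this loss can be avoided.

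### 1.1 Our Contributions

The *cost* of an SQ algorithm is the sum of $1/\tau^2$ over its queries, where $\tau$ is the tolerance of the query. Up to a logarithm, this is the number of examples used when each query is answered from fresh data.

**(1) A Nearly Linear Equivalence.** Every $\epsilon$-local algorithm on $n$ examples has an SQ simulation of cost
$$\epsilon^2n\cdot 2^{O(\sqrt{\log n\,\log\log n})}$$
(Theorem 3.2). The result holds in the interactive model of [KLNRS11], where an individual may be queried repeatedly. The table compares simulations for constant $\epsilon$ and constant error, with one response per individual.

| Simulation | Number of queries | Tolerance | Cost |
|---|---|---|---|
| [KLNRS11, Lemma 5.8] | $O(n)$ | $\Theta(1/n)$ | $O(n^3)$ |
| From [BS15, FGRVX17] | $\tilde O(n)$ | $\tilde\Theta(1/\sqrt n)$ | $\tilde O(n^2)$ |
| Theorem 3.2 | $n^{1+o(1)}$ | varies | $n^{1+o(1)}$ |

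The factor $\epsilon^2n$ is necessary. A local algorithm can estimate the mean of a bit to within $O(1/(\epsilon\sqrt n))$, and an SQ algorithm needs a query of about that tolerance to do the same.

**(2) A Tight Quadratic Gap Without Interaction.** We give an estimation task that a noninteractive local algorithm solves with $\tilde O(k/\epsilon^2)$ examples, while every nonadaptive SQ algorithm for it has cost $\Omega(k^2)$ (Theorem 4.1). The quadratic simulation is therefore optimal, up to logarithms, among those that turn noninteractive algorithms into nonadaptive ones.

#### 1.1.1 Implications

**SQ cost determines local sample complexity.** For every concept class, the number of examples needed by a local learner is $(C/\epsilon^2)^{1\pm o(1)}$, where $C$ is the SQ cost of learning the class. The two directions change the failure probability by a constant factor and leave the accuracy and hypothesis class unchanged (Corollary 3.7).

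**Lower bounds on queries and tolerance multiply.** Suppose a problem requires $t$ queries of tolerance at most $\tau$, however many coarser queries are allowed. For constant $\epsilon$, the quadratic simulation shows that local algorithms need about $\max\{t,1/\tau^2\}$ examples. Theorem 3.2 gives $(t/\tau^2)^{1-o(1)}$.

**Few queries need to be precise.** For every $\tau$, our simulation makes at most $\tau^2\epsilon^2n^{1+o(1)}$ queries of tolerance at most $\tau$. Only $n^{o(1)}$ of them reach the precision $1/(\epsilon\sqrt n)$.

We do not know whether the factor $n^{o(1)}$ can be made polylogarithmic.

#### 1.1.2 Techniques

We simulate a block of $K$ responses using rough estimates, and then correct the whole block by rejection sampling. To first order, the likelihood ratio of the block is the mean of one function of a data point. At each fixed data point, this function is a martingale sum, so its typical size grows as $\sqrt K$. Higher-order terms are handled by splitting the sum into random parts and multiplying.

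The effect is to replace $K$ random responses by a few responses whose defining functions have about $\sqrt K$ times the range. The number of responses times the squared range is nearly conserved. We repeat until so few responses remain that each can be simulated directly.

For the lower bound, we move the mean of a Gaussian along a vector field that barely changes the answers to the queries. Gaussian integration by parts shows that the motion nearly preserves a Gaussian prior on the mean.

### 1.2 Related Work

Feldman et al. [FGRVX17] simulate $t$ one-bit samples by $t$ statistical queries, each with the accuracy of $O(t)$ samples. Combined with the one-bit randomizers of Bassily and Smith [BS15], this gives the second row of the table. To our knowledge, it is the best earlier bound. Feldman [F17] characterizes SQ complexity by statistical dimensions.

Joseph et al. [JMNR19] showed how to avoid repeated queries to an individual when the privacy parameters add up, as they do here. Lemma 3.4 adapts their argument, which builds on a decomposition of Balle et al. [BBGN19]. If only the transcript as a whole must be private, local protocols can be exponentially stronger [JMR20]. Our theorem does not cover that model. The power of interaction within the local model is studied in [KLNRS11, DF19, DF20].

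Rejection sampling of blocks of a transcript comes from interactive compression [BBCR13]. Braverman and Mao [BM15] use a recursive reduction between noise levels to simulate a noisy channel, and Ben-David and Blais [BB20] study related conversions between noisy query oracles. In our setting the acceptance probability is a nonlinear function of an unknown distribution, accessible only through adversarial estimates. Our acceptance test is a power-series Bernoulli factory in the sense of [KO94], with a random coloring as in [AYZ95]. The control of a Gaussian flow through its divergence in Section 4 is a classical method [C83].

## 2 Preliminaries

Examples are drawn independently from a distribution $\mathcal D$ on a domain $Z$. We write $\mu(f)=\mathbb E_{z\sim\mathcal D}f(z)$ and $[n]=\{1,\dots,n\}$. All functions are measurable. The messages and internal random choices of local algorithms are discrete.

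### 2.1 Local Algorithms

**Definition 2.1** ([KLNRS11]). An *$\epsilon$-local randomizer* maps $z$ to a message $w$ with probability $R(w\mid z)$, where $R(w\mid z)\le e^\epsilon R(w\mid z')$ for all $w,z,z'$.

An *$\epsilon$-local algorithm* on $z_1,\dots,z_n$ makes finitely many calls. Each call applies a local randomizer to one example. The privacy parameters of the calls to any one example sum to at most $\epsilon$. The algorithm is *noninteractive* if all calls are chosen before any message is received.

### 2.2 Statistical Queries

**Definition 2.2.** A *statistical query* is a pair $(g,\tau)$ with $g:Z\to[-1,1]$ and $\tau\in(0,1]$. Its cost is $1/\tau^2$. An answer is *valid* if it is within $\tau$ of $\mu(g)$.

An SQ algorithm has *cost at most $C$* if its queries have total cost at most $C$ in every run with valid answers. It is *nonadaptive* if it submits all its queries together.

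A *valid oracle* may choose valid answers as a function of the entire history, including the algorithm's past random choices. Randomized oracles are mixtures of such oracles. For an algorithm $\Pi$, a distribution $\mathcal D$ and a set $S$ of outputs, define
$$\operatorname{val}_S(\Pi)=\sup_{\text{valid oracles}}\Pr[\Pi\text{ outputs an element of }S].$$

If $f$ takes values in $[-B,B]$, we can *estimate $\mu(f)$ within $\gamma$* at cost at most $B^2/\gamma^2$. We query $(f/B,\gamma/B)$ and rescale, or return $0$ if $\gamma\ge B$.

*Remark.* Restricting to Boolean queries changes the cost by at most a factor of 9. Write $g=\sum_{j\ge1}2^{-j}g_j$ with each $g_j$ taking values $\pm1$, and estimate $\mu(g_j)$ within $2^{j/2}\tau/3$.

## 3 A Nearly Linear Equivalence of the Local and SQ Models

### 3.1 From Statistical Queries to Local Algorithms

This direction is [KLNRS11, Theorem 5.7], with each query charged at its own tolerance.

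**Theorem 3.1.** *Let $0<\epsilon\le1$ and $0<\beta\le1/2$. For every SQ algorithm $\mathcal B$ of cost at most $C$, where $C\ge1$, there is an $\epsilon$-local algorithm $\mathcal A$ on at most $19C\ln(2C/\beta)/\epsilon^2$ examples such that, for all $\mathcal D$ and $S$,*
$$\Pr[\mathcal A\in S]\le\operatorname{val}_S(\mathcal B)+\beta.$$

*Proof.* To answer $(g,\tau)$, take $\lceil18\ln(2C/\beta)/(\epsilon\tau)^2\rceil$ fresh examples. Each example $z$ reports a sign with mean $\epsilon g(z)/3$. This is private because $(1+\epsilon/3)/(1-\epsilon/3)\le e^\epsilon$. Return $3/\epsilon$ times the average report, and halt if the cost would exceed $C$.

By Hoeffding's inequality, each answer is invalid with probability at most $\beta/C$. There are at most $C$ queries. Replacing invalid answers by exact means gives a valid oracle, and changes the run with probability at most $\beta$. ∎

### 3.2 From Local Algorithms to Statistical Queries

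For a sufficiently large absolute constant $c$, put
$$\Phi(n,\beta)=\exp\!\big(c(\sqrt{\lambda\ln n}+\lambda)\big),\qquad \lambda=\ln\ln(4n/\beta).$$
Thus $\Phi(n,\beta)=n^{o(1)}$ whenever $\log(1/\beta)=n^{o(1)}$.

**Theorem 3.2 (Main theorem).** *Let $n\ge2$, $\epsilon,\eta\in(0,1]$ and $\beta\in(0,1/2]$. For every $\epsilon$-local algorithm $\mathcal A$ on $n$ examples, there is an SQ algorithm $\mathcal B$ of cost at most*
$$\epsilon^2n\,\Phi(n,\beta)/\eta^2$$
*such that, for all $\mathcal D$ and $S$,*
$$\operatorname{val}_S(\mathcal B)\le e^\eta\Pr[\mathcal A\in S]+\beta.$$
*In particular, under every valid oracle, the two output distributions have statistical difference at most $e^\eta-1+\beta$.*

**Outline.** We work in an intermediate model that has both statistical queries and ideal coins. We express $\mathcal A$ using coins alone, reduce the number of coins repeatedly, and finally remove the few that remain.

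**Definition 3.3.** A *toss* of a bounded function $f$ returns a fresh random sign with mean $\mu(f)$. It is permitted only if $|\mu(f)|\le0.99$.

A *$(T,B,C)$-algorithm* runs for $T$ steps and then produces an output. In each step it makes statistical queries of total cost at most $C$, and then tosses one function with values in $[-B,B]$. These requirements must hold for every $\mathcal D$ and every history with valid answers.

The range $B$ may be much larger than 1. We can always increase $T$ by adding tosses of the zero function.

#### 3.2.1 Replacing Randomizers by Tosses

**Lemma 3.4.** *For every integer $L\ge3$, there is a $(200nL^2,4\epsilon,0)$-algorithm whose output is within statistical difference $5nL2^{-L}$ of the output of $\mathcal A$.*

*Proof.* Fix $z_*\in Z$. For a randomizer $R$, let $q(w)=R(w\mid z_*)$. For each index $i$, let $\ell_i(z)$ be the product of $R(w\mid z)/q(w)$ over the previous calls to example $i$ and their messages. Then $\ell_i\in[e^{-\epsilon},e^\epsilon]$.

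Suppose the next call applies an $\epsilon'$-local randomizer $R$ to example $i$. By Bayes' rule, its message has conditional distribution
$$p(w)=\frac{\mu\big(\ell_i\,R(w\mid\cdot)\big)}{\mu(\ell_i)}.$$
If $\epsilon'=0$, then $p=q$. Otherwise set
$$\theta=\frac{1-e^{-\epsilon'}}{1-e^{-\epsilon}},\qquad u_w(z)=1+\frac1\theta\left(\frac{R(w\mid z)}{q(w)}-1\right).$$
We have $\theta\le\min\{1,2\epsilon'/\epsilon\}$ and $\sum_wq(w)u_w(z)=1$. Privacy of $R$ gives
$$e^{-\epsilon}\le u_w\le1+e^{\epsilon'}(1-e^{-\epsilon})\le e^\epsilon.$$

With probability $1-\theta$, return $w\sim q$. With probability $\theta$, enter the following loop: draw $w\sim q$, toss
$$f_w=e^{-2\epsilon}\ell_iu_w-1,$$
and return $w$ if the outcome is $+1$. The toss is permitted, since $|f_w|\le1-e^{-4\epsilon}\le\min\{4\epsilon,0.99\}$.

One iteration returns $w$ with probability $\frac12e^{-2\epsilon}q(w)\mu(\ell_iu_w)$. It therefore ends the loop with probability $\frac12e^{-2\epsilon}\mu(\ell_i)>1/41$. The simulated message has distribution
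$$(1-\theta)q(w)+\theta q(w)\frac{\mu(\ell_iu_w)}{\mu(\ell_i)}=p(w),$$
so the simulation is exact.

It remains to count tosses. Let $X$ be the number of loops entered. The values of $\theta$ sum to at most $2n$ in every run. Hence $\mathbb E2^X\le e^{2n}$, and $\Pr[X\ge3n+L]\le2^{-L}$. A given loop exceeds $41L$ iterations with probability at most $e^{-L}$.

Except with probability $5nL2^{-L}$, there are thus at most $41L(3n+L)\le200nL^2$ tosses. We halt if this limit would be exceeded. ∎

#### 3.2.2 Merging Tosses

Let $f:Z\to[-B,B]$ be a function that may be tossed. A *proposal for $f$ with accuracy $\gamma$* is generated as follows. Estimate $\mu(f)$ within $\gamma$. Move the estimate to the nearest number $v$ with $|v|\le\min\{B,0.99\}$, which does not increase its error. Then draw a sign $s$ with mean $v$.

The *score* of the proposal is the function
$$\varphi(z)=\frac{s\,(f(z)-v)}{1+sv}.$$
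Direct calculation gives
$$1+\mu(\varphi)=\frac{1+s\mu(f)}{1+sv},\qquad|\mu(\varphi)|\le100\gamma, \tag{1}$$
$$|\varphi(z)|\le200B,\qquad\mathbb E_s\varphi(z)=0\quad\text{for every }z. \tag{2}$$
The ratio in (1) is the probability of $s$ under a real toss divided by its probability under the proposal. The last identity in (2) holds whichever valid answer the oracle gives.

**Lemma 3.5 (Merging).** *Let $\Pi$ be a $(T,B,C)$-algorithm, let $K$ divide $T$, and let $L\ge3$ be an integer. There is a $(T',B',C')$-algorithm $\Pi'$ with*
$$T'=\frac{L^2T}{K},\qquad B'=1200B\sqrt{2KL},\qquad C'=KC+1200^2K^3B^2+64LB'^2,$$
*such that, for all $\mathcal D$ and $S$,*
$$\operatorname{val}_S(\Pi')\le\operatorname{val}_S(\Pi)+15000\,T'(1+KB)2^{-L}.$$

*Proof.* Let $\pi_d=2^{-d}$ for $1\le d<L$, and let $\pi_L=2^{1-L}$. Put
$$a_d=\left(\frac{d^d}{d!\,\pi_d}\right)^{1/d}\le2e<6.$$
The algorithm $\Pi'$ maintains a history $h$ of $\Pi$, initially empty. It tries to extend $h$ by $K$ steps at a time.

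> **One trial from history $h$**
>
> 1. Run $\Pi$ from $h$ for $K$ steps. Pass its statistical queries to the oracle, and replace its tosses by proposals with accuracy $1/(1200K)$. Let $\omega$ be the resulting continuation, with scores $\varphi_1,\dots,\varphi_K$.
> 2. Draw $d\sim\pi$. Give each $i\in[K]$ an independent uniform color in $[d]$. For each color $j$, set $g_j=a_d\sum_{i\text{ of color }j}\varphi_i$.
> 3. Let $\bar g_j$ be $g_j$ clipped to $[-B',B']$. Estimate $\mu(\bar g_j)$ within $1/8$. Set $f'_j=\bar g_j$ if the estimate has absolute value at most $3/4$, and set $f'_j=0$ otherwise.
> 4. Toss $f'_1,\dots,f'_d$. If the product of the outcomes is $+1$, accept and replace $h$ by $h\omega$. Otherwise discard $\omega$.

After $L$ consecutive rejections, $\Pi'$ gives up and outputs $\perp$. If $h$ reaches $T$ steps, it produces an output as $\Pi$ would.

*Resources.* Both outcomes of a permitted toss have positive probability. Hence every proposed continuation is a possible history of $\Pi$, and the bounds of Definition 3.3 apply to it. Step 3 ensures $|\mu(f'_j)|\le7/8$, so all new tosses are permitted.

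There are at most $LT/K$ trials. Each spends at most $C'$ on queries and then makes between 1 and $L$ tosses. This gives the stated parameters.

*Correctness.* Fix a valid oracle for $\Pi'$, and condition on everything before a given trial. During Step 1, the oracle's answers are functions of the part of $\omega$ generated so far. They therefore define a valid oracle for the next $K$ steps of $\Pi$.

Let $P$ be the distribution of these $K$ steps under that oracle with real tosses. Let $Q$ be their distribution in Step 1, and let $\alpha(\omega)$ be the probability of accepting $\omega$. Put $\xi=5000L(1+KB)2^{-L}$.

**Claim 3.6.** $\displaystyle\sum_\omega\big|Q(\omega)\alpha(\omega)-\tfrac12P(\omega)\big|\le\xi.$

We first finish the lemma using the claim. Let $V(h)\in[0,1]$ be the supremum, over valid oracles, of the probability that $\Pi$ outputs an element of $S$ when continued from $h$. An oracle can follow the strategy defining $P$ for $K$ steps and then play arbitrarily close to optimally. Hence $\mathbb E_{\omega\sim P}V(h\omega)\le V(h)$.

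The expected increase of $V$ in one trial is therefore
$$\sum_\omega Q(\omega)\alpha(\omega)\big(V(h\omega)-V(h)\big)\le\xi.$$
Over all trials, the expected increase is at most $L\xi T/K$.

The claim also shows that each trial accepts with conditional probability at least $1/2-\xi$. So $\Pi'$ gives up on a given block with probability at most $2^{-L}+L\xi\le2L\xi$.

Initially $V(h)=\operatorname{val}_S(\Pi)$. For a complete history, $V(h)$ is the probability of an output in $S$. Consequently,
$$\Pr[\Pi'\in S]\le\operatorname{val}_S(\Pi)+3L\xi T/K,$$
which is the required bound. ∎

*Proof of Claim 3.6.* Write $\delta_i=\mu(\varphi_i)$. By (1),
$$\sum_i|\delta_i|\le\frac1{12},\qquad\frac{P(\omega)}{Q(\omega)}=\prod_{i=1}^K(1+\delta_i)=1+\sum_{d\ge1}e_d,$$
where $e_d$ is the $d$th elementary symmetric polynomial in $\delta_1,\dots,\delta_K$. In particular, $|\mu(g_j)|\le1/2$ and $\sum_{d>L}|e_d|\le2^{-L}$.

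Fix $\omega$ and $d$. An ordered tuple of $d$ distinct indices receives the colors $1,\dots,d$ with probability $d^{-d}$. Averaging over the coloring gives
$$\mathbb E\prod_{j=1}^d\mu(g_j)=a_d^d\,\frac{d!}{d^d}\,e_d=\frac{e_d}{\pi_d}.$$
Averaging over $d$ as well, we obtain
$$\left|1+\mathbb E\Big[\prod_j\mu(g_j)\,\Big|\,\omega\Big]-\frac{P(\omega)}{Q(\omega)}\right|\le2^{-L}. \tag{3}$$
The actual acceptance probability satisfies
$$2\alpha(\omega)=1+\mathbb E\Big[\prod_j\mu(f'_j)\,\Big|\,\omega\Big]. \tag{4}$$
It remains to compare the two products.

If Step 3 replaces $\bar g_j$ by zero, then $|\mu(\bar g_j)|>5/8$. In that case $|\mu(\bar g_j)-\mu(g_j)|>1/8$, whereas $|\mu(f'_j)-\mu(g_j)|\le1/2$. So in all cases,
$$|\mu(f'_j)-\mu(g_j)|\le4\mu(|g_j-\bar g_j|). \tag{5}$$

Now fix $d$, the coloring, a color $j$ and a point $z$. The first two are independent of $\omega$. By (2), when $\omega\sim Q$, the value $g_j(z)$ is a sum of $K$ martingale differences, each bounded by $1200B$. Azuma's inequality gives $\Pr[|g_j(z)|>B']\le2e^{-L}$. Thus
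$$\mathbb E_{\omega\sim Q}|g_j(z)-\bar g_j(z)|\le2400KBe^{-L}.$$

Integrate this over $z\sim\mathcal D$ and apply (5). Each product has at most $L$ factors, all in $[-1,1]$, so
$$\mathbb E\Big|\prod_j\mu(f'_j)-\prod_j\mu(g_j)\Big|\le9600LKBe^{-L}.$$
Together with (3) and (4), this bounds the sum in the claim by $\frac12(2^{-L}+9600LKBe^{-L})\le\xi$. ∎

#### 3.2.3 Completing the Simulation

*Proof of Theorem 3.2.* Let $L\ge3$ be an integer to be chosen below, and set
$$c_1=2\cdot1200^2,\qquad M=\left\lceil c_1L^3e^{\sqrt{\ln n\,\ln L}}\right\rceil,\qquad K=L^2M.$$
Let $J$ be the least integer with $M^J\ge200n$. Then $M^J\le200nM$.

Pad the algorithm of Lemma 3.4 to $L^2M^J$ steps, and apply Lemma 3.5 a total of $J$ times. After $j$ applications we have a $(T_j,B_j,C_j)$-algorithm $\Pi_j$, where
$$T_j=L^2M^{J-j},\qquad B_j^2=16\epsilon^2(c_1L^3M)^j.$$
Note that $K$ divides $T_j$ for $j<J$. The costs satisfy $C_0=0$ and
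$$\frac{C_{j+1}}{B_{j+1}^2}=\frac1{c_1L}\cdot\frac{C_j}{B_j^2}+\frac{K^2}{2L}+64L\le\frac12\cdot\frac{C_j}{B_j^2}+K^2.$$
Hence $C_j\le2K^2B_j^2$ for all $j$.

The algorithm $\Pi_J$ makes only $L^2$ tosses. Obtain $\mathcal B$ by replacing each with a proposal of accuracy $\gamma=\eta/(100L^2)$. This multiplies the probability of either outcome by at most $1+100\gamma$. As before, a valid oracle for $\mathcal B$ defines one for $\Pi_J$. Therefore
$$\operatorname{val}_S(\mathcal B)\le(1+\eta/L^2)^{L^2}\operatorname{val}_S(\Pi_J)\le e^\eta\operatorname{val}_S(\Pi_J).$$

*Error.* By Lemmas 3.4 and 3.5,
$$\operatorname{val}_S(\Pi_J)\le\Pr[\mathcal A\in S]+\Big(5nL+15000\sum_{j<J}T_{j+1}(1+KB_j)\Big)2^{-L}.$$
We have $M\le2c_1nL^4$ and $B_j\le4M^j\le800nM$. The coefficient of $2^{-L}$ is thus $(nL)^{O(1)}$. Taking $L=\lceil c_2\ln(n/\beta)\rceil$, for a large absolute constant $c_2$, makes the additive term at most $\beta/3$. Since $e^\eta<3$, the claimed inequality follows.

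*Cost.* The cost of $\mathcal B$ is at most
$$L^2\left(C_J+\frac{B_J^2}{\gamma^2}\right)\le\frac{3L^2K^2B_J^2}{\eta^2}\le\frac{10^4\epsilon^2n}{\eta^2}\,L^6M^3(c_1L^3)^J.$$
By the choice of $M$,
$$\ln M=O\big(\ln L+\sqrt{\ln n\,\ln L}\big),\qquad J=O\big(1+\sqrt{\ln n/\ln L}\big).$$
Since $\ln L=O(\lambda)$, we get $10^4L^6M^3(c_1L^3)^J\le\Phi(n,\beta)$. ∎

*Remark (efficiency).* Suppose the randomizers can be sampled, and their probabilities evaluated, efficiently. This is the transparency condition of [KLNRS11]. Each level repeats a block at most $L$ times and forms sums of at most $K$ functions. Since $(KL)^J\le M^{2J}=(nL)^{O(1)}$, the simulation and its queries have polynomial overhead in the number of real arithmetic operations.

### 3.3 Consequences for Local Learning

A *task* specifies a family of distributions and a set of acceptable outputs for each. PAC and agnostic learning, with a given accuracy and hypothesis class, are tasks in this sense. An SQ algorithm must succeed under every valid oracle.

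**Corollary 3.7.** *Fix any task, $\epsilon\in(0,1]$ and $\beta\in(0,1/3)$.*

1. *If an $\epsilon$-local algorithm solves it from $n\ge2$ examples with failure probability $\beta$, then an SQ algorithm solves it at cost $4\epsilon^2n\,\Phi(n,\beta)$ with failure probability at most $3\beta$.*
2. *If an SQ algorithm solves it at cost $C\ge1$ with failure probability $\beta$, then an $\epsilon$-local algorithm solves it from $19C\ln(2C/\beta)/\epsilon^2$ examples with failure probability at most $2\beta$.*

*Proof.* Let $S$ be the set of unacceptable outputs, including $\perp$. Apply Theorem 3.2 with $\eta=1/2$ for the first part, and Theorem 3.1 for the second. ∎

## 4 The Role of Adaptivity

The simulation of [KLNRS11] turns noninteractive algorithms into nonadaptive ones. We now show that no simulation of subquadratic cost can do so. The separating task is an estimation problem.

Let $Z$ be the disjoint union of $\{\pm1\}^k$ and $\mathbb R^k$. For $r\in\{\pm1\}^k$ and $m\in\mathbb R^k$, an example from $\mathcal D_{r,m}$ equals $r$ with probability $1/2$, and is drawn from $N(m,I_k)$ otherwise. The task HIDDEN-PROJECTION is to estimate $\langle r,m\rangle$ within
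$$\Delta=\frac{\sqrt k}{5\ln k},$$
given the promise $\|m\|_\infty\le2\sqrt{\ln k}$.

**Theorem 4.1.** *For all sufficiently large $k$ and all $\epsilon\in(0,1]$:*

1. *A noninteractive $\epsilon$-local algorithm solves HIDDEN-PROJECTION with probability at least $0.9$ from $O(k\ln^3k/\epsilon^2)$ examples.*
2. *Every nonadaptive SQ algorithm that solves it with probability at least $2/3$ has cost greater than $k^2/100$.*

### 4.1 A Noninteractive Local Algorithm

*Proof of Theorem 4.1, part (1).* We use the randomizer of Theorem 3.1 on disjoint groups of examples.

The function equal to $z_j$ on $\{\pm1\}^k$ and zero elsewhere has mean $r_j/2$. So $O(\ln k/\epsilon^2)$ examples per coordinate recover $r$ with probability $0.95$.

Let $b=4\sqrt{\ln k}$. Let $g_j$ equal $z_j/b$, clipped to $[-1,1]$, on $\mathbb R^k$, and let it be zero elsewhere. Collect $u$ reports for $g_j$, and let $\hat m_j$ be $6b/\epsilon$ times their average.

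The estimates $\hat m_j$ are independent. Each has variance at most $36b^2/(\epsilon^2u)$ and, by the Gaussian tail bound, bias at most $2/k^2$. For $u=O(\ln^3k/\epsilon^2)$, Chebyshev's inequality gives $|\langle r,\hat m-m\rangle|\le\Delta$ with probability $0.95$. We output the inner product of $\hat m$ with the recovered vector. ∎

### 4.2 A Lower Bound for Nonadaptive SQ Algorithms

*Proof of Theorem 4.1, part (2).* Suppose the cost is at most $k^2/100$. Draw $r$ uniformly and $m\sim N(0,I_k)$. The promise holds with probability $1-o(1)$.

Condition on the list of queries $(g_a,\tau_a)$. It is independent of $(r,m)$ and has at most $k^2$ members. All bounds below are uniform over such lists. We construct a second mean $m'$ with nearly the same answers as $m$, but a different inner product with $r$.

*The vector field.* Put $F_a(m)=\mathbb E\,g_a(m+x)$ for $x\sim N(0,I_k)$. These functions have bounded derivatives of all orders. In particular,
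$$\partial_iF_a=\mathbb E[g_a(m+x)x_i],\qquad\partial_i\partial_jF_a=\mathbb E[g_a(m+x)(x_ix_j-\mathbf 1_{i=j})].$$
Bessel's inequality gives $\|\nabla F_a\|^2\le1$ and $\|\nabla^2F_a\|_F^2\le2$, where $\|\cdot\|_F$ is the Frobenius norm.

Let $G(m)$ be the matrix with rows $\nabla F_a(m)/(\tau_a\sqrt k)$. The cost bound implies
$$\|G\|_F^2\le k/100,\qquad\sum_j\|\partial_jG\|_F^2\le k/50.$$
Define $H=(I+G^\top G)^{-1}$ and $v(m)=H(m)r$. From the singular value decomposition of $G$,
$$0\preceq H\preceq I,\qquad\|GH\|_{\rm op}\le\tfrac12,\qquad\operatorname{tr}(I-H)\le k/100. \tag{6}$$

Since $\partial_jH=-H\big((\partial_jG)^\top G+G^\top\partial_jG\big)H$, these bounds give $\|\partial_jH\|_F\le\|\partial_jG\|_F$. Hence $\mathbb E_r\|\nabla v\|_F^2\le k/50$. Also $\|v\|^2\le k$. For $\Gamma(m)=\langle m,v(m)\rangle-\operatorname{div}v(m)$, Lemma A.2 now yields
$$\mathbb E\,\Gamma^2\le2k. \tag{7}$$

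*The flow nearly preserves the prior.* Let $m_t$ solve $\dot m_t=v(m_t)$ with $m_0=m$. The field is smooth, bounded and Lipschitz, so $m\mapsto m_t$ is a diffeomorphism. Set $t_0=1/(\sqrt k\ln k)$ and $m'=m_{t_0}$.

With $\rho$ the standard Gaussian density, put
$$W_t=\frac{\rho(m_t)}{\rho(m)}\det\frac{\partial m_t}{\partial m}.$$
By a change of variables, every nonnegative function $\psi$ satisfies
$$\mathbb E[\psi(r,m_t)W_t]=\mathbb E\,\psi(r,m). \tag{8}$$
Liouville's formula gives $\dot W_t=-\Gamma(m_t)W_t$. By (7) and (8),
$$\mathbb E\sup_{t\le t_0}|W_t-1|\le t_0\,\mathbb E|\Gamma|\le\frac{\sqrt2}{\ln k}. \tag{9}$$

Let $E$ be the event that $W_t\ge1/2$ for all $t\le t_0$. Then $\Pr[E]=1-o(1)$, and (8) implies
$$\mathbb E\left[\mathbf 1_E\int_0^{t_0}\psi(r,m_t)\,dt\right]\le2t_0\,\mathbb E\,\psi(r,m). \tag{10}$$

*The answers change little.* Take $\psi_1=\|GHr\|_\infty$. Each row of $GH$ has norm at most $1/2$, so Hoeffding's inequality and a union bound give $\mathbb E\psi_1=O(\sqrt{\ln k})$. By the chain rule,
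$$\max_a\frac{|F_a(m')-F_a(m)|}{\tau_a}\le\sqrt k\int_0^{t_0}\psi_1(r,m_t)\,dt.$$
By (10) and Markov's inequality, the right side is at most 1 with probability $1-o(1)$. When this holds, the exact answers for $\mathcal D_{r,m'}$ are valid for $\mathcal D_{r,m}$.

*The target changes a lot.* Take $\psi_2=r^\top(I-H)r\ge0$. By (6), $\mathbb E\psi_2\le k/100$. Moreover,
$$\langle r,m'-m\rangle=kt_0-\int_0^{t_0}\psi_2(r,m_t)\,dt.$$
Since $kt_0/2>2\Delta$, inequality (10) and Markov's inequality give
$$\Pr[\langle r,m'-m\rangle>2\Delta]\ge\tfrac{24}{25}-o(1). \tag{11}$$

*The contradiction.* Now average over the list of queries. Let $Y$ be the algorithm's output when it receives the exact answers for $\mathcal D_{r,m'}$.

By (8) and (9), the joint distribution of the list and $(r,m')$ is within $o(1)$ of that of the list and $(r,m)$. Correctness under the exact oracle therefore gives $|Y-\langle r,m'\rangle|\le\Delta$ with probability at least $2/3-o(1)$.

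Next consider the oracle for $\mathcal D_{r,m}$ that gives the answers for $m'$ when they are all valid, and exact answers otherwise. Correctness under this oracle gives $|Y-\langle r,m\rangle|\le\Delta$ with probability at least $2/3-o(1)$.

Both inequalities hold with probability at least $1/3-o(1)$, contradicting (11). ∎

*Remark (tightness).* Quadratic cost does suffice without adaptivity. For a noninteractive algorithm, combine the calls to each example into one. In Lemma 3.4 we then have $\ell_i\equiv1$, and we can draw $O(\log n)$ candidate messages per example in advance. This fixes $T=O(n\log n)$ functions to be tossed.

Replace these tosses by proposals of accuracy $\gamma$. Each replacement contributes at most $\gamma^2/(1-0.99^2)$ to the relative entropy. By Pinsker's inequality, $\gamma=\Theta(1/\sqrt T)$ gives any fixed statistical difference, at cost $O(\epsilon^2n^2\log^2n)$.

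## References

[AYZ95] N. Alon, R. Yuster, U. Zwick. Color-coding. *J. ACM*, 1995.

[BB20] S. Ben-David, E. Blais. A tight composition theorem for the randomized query complexity of partial functions. *FOCS*, 2020.

[BBCR13] B. Barak, M. Braverman, X. Chen, A. Rao. How to compress interactive communication. *SIAM J. Comput.*, 2013.

[BBGN19] B. Balle, J. Bell, A. Gascón, K. Nissim. The privacy blanket of the shuffle model. *CRYPTO*, 2019.

[BM15] M. Braverman, J. Mao. Simulating noisy channel interaction. *ITCS*, 2015. arXiv:1409.4290.

[BS15] R. Bassily, A. Smith. Local, private, efficient protocols for succinct histograms. *STOC*, 2015.

[C83] A. B. Cruzeiro. Équations différentielles sur l'espace de Wiener et formules de Cameron–Martin non-linéaires. *J. Funct. Anal.*, 1983.

[DF19] A. Daniely, V. Feldman. Locally private learning without interaction requires separation. *NeurIPS*, 2019. arXiv:1809.09165.

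[DF20] Y. Dagan, V. Feldman. Interaction is necessary for distributed learning with privacy or communication constraints. *STOC*, 2020. arXiv:1911.04014.

[F17] V. Feldman. A general characterization of the statistical query complexity. *COLT*, 2017. arXiv:1608.02198.

[FGRVX17] V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala, Y. Xiao. Statistical algorithms and a lower bound for detecting planted cliques. *J. ACM*, 2017. arXiv:1201.1214.

[JMNR19] M. Joseph, J. Mao, S. Neel, A. Roth. The role of interactivity in local differential privacy. *FOCS*, 2019. arXiv:1904.03564.

[JMR20] M. Joseph, J. Mao, A. Roth. Exponential separations in local differential privacy. *SODA*, 2020. arXiv:1907.00813.

[K98] M. Kearns. Efficient noise-tolerant learning from statistical queries. *J. ACM*, 1998.

[KLNRS11] S. P. Kasiviswanathan, H. K. Lee, K. Nissim, S. Raskhodnikova, A. Smith. What can we learn privately? *SIAM J. Comput.*, 2011. arXiv:0803.0924.

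[KO94] M. Keane, G. O'Brien. A Bernoulli factory. *ACM Trans. Model. Comput. Simul.*, 1994.

## A Standard Inequalities

**Theorem A.1 (Azuma–Hoeffding).** *If $X_1,\dots,X_K$ are martingale differences with $|X_i|\le b_i$, then for every $t>0$,*
$$\Pr\Big[\Big|\sum_iX_i\Big|\ge t\Big]\le2\exp\Big(-\frac{t^2}{2\sum_ib_i^2}\Big).$$

**Lemma A.2.** *Let $v:\mathbb R^k\to\mathbb R^k$ be smooth and bounded, with bounded first and second derivatives. For $m\sim N(0,I_k)$ and $\Gamma=\langle m,v\rangle-\operatorname{div}v$,*
$$\mathbb E\,\Gamma^2\le\mathbb E\|v\|^2+\mathbb E\|\nabla v\|_F^2.$$

*Proof.* Write $D_if=m_if-\partial_if$, so that $\Gamma=\sum_iD_iv_i$. Gaussian integration by parts gives $\mathbb E[(D_if)g]=\mathbb E[f\,\partial_ig]$. Also $\partial_iD_j=D_j\partial_i+\mathbf 1_{i=j}$. Therefore
$$\mathbb E\,\Gamma^2=\sum_{i,j}\mathbb E[v_i\,\partial_iD_jv_j]=\mathbb E\|v\|^2+\sum_{i,j}\mathbb E[(\partial_jv_i)(\partial_iv_j)].$$
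The last sum is at most $\mathbb E\|\nabla v\|_F^2$ by the Cauchy–Schwarz inequality. ∎
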